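\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RCDF}{R_\text{CDF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Full-Duplex AWGN Single-Relay Channel: When Does Full Decoding Achieve Capacity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the capacity of the full-duplex Gaussian single-relay channel, with independent noises and average power constraints, on an explicit set of channel gains with nonempty interior. Let $x>0$ and $y>0$ be the source-destination and relay-destination SNRs, each divided by the source-relay SNR. Complete-decode-forward achieves the capacity if $x<1$ and $(1-x)^3(1-y)\geq xy$, and it does not if $x+y>1$. In the remaining cases the capacity is at most $1+x^3$ times its rate. With free-space path loss, equal powers and equal noise levels, this gives the capacity at every SNR whenever the source-relay distance is at most $0.456$ times the source-destination distance. We also find the exact minimum energy per bit on two sets of gains. Full decoding attains it on one, and direct transmission on the other. Finally, we find the capacity with any number of relays when the gains are nonnegative and all relays hear the source at the same, sufficiently high, SNR.
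\end{abstract}

\section{Introduction}

The simplest way for a relay to remove its receiver noise is to decode the whole source message before forwarding it. This is the \emph{complete-decode-forward (CDF)} scheme of Cover and El Gamal~\cite{cover}. The relay may instead decode part of the message, as in \emph{partial-decode-forward (PDF)}, or it may compress or amplify what it hears~\cite{cover,kramer,hostmadsen,emz}. A designer would like to know what is lost by choosing CDF. On the half-duplex additive white Gaussian noise (AWGN) channel, Ong, Johnson, and Kellett~\cite{ong} proved that PDF gains at most $12.5\%$ over CDF, provided that the relay hears the source better than the destination does. On the full-duplex channel, under the same proviso, PDF gains nothing~\cite{emz}.

These results compare CDF with one other scheme. Comparing it with all schemes requires a converse. CDF meets the cut-set bound when the channel is physically degraded~\cite{cover}, but that model requires the relay's noise to be part of the destination's noise. The standard full-duplex model has independent noises. To our knowledge, its capacity has not been determined for any choice of three nonzero gains; see~\cite[Ch.~16]{elgamalkim}. Its minimum energy per bit has likewise been known only within bounds~\cite{emz,kosut}.

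Converses stronger than the cut-set bound are available. For a Gaussian relay with a noiseless digital link to the destination, they have been derived from geometry~\cite{wu}, reverse hypercontractivity~\cite{liu}, and optimal transport~\cite{bai}. The work closest to this paper is that of Gohari and Nair~\cite{gohari} and El Gamal, Gohari, and Nair~\cite{egn}. They showed that the cut-set bound is loose for the standard Gaussian model whenever all gains are nonzero. Their method has since been adapted to the primitive diamond channel~\cite{gunduz}. A recently proposed capacity formula for general relay channels~\cite{ponniah} was refuted in~\cite{shiu}.

\subsection{Main Results}

Number the source, the relay, and the destination $0$, $1$, and $2$. Let $\lambda_{ij}>0$ be the signal-to-noise ratio (SNR) from node $i$ to node $j$, and put
\begin{equation}
x \triangleq \frac{\lambda_{02}}{\lambda_{01}},\qquad
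y \triangleq \frac{\lambda_{12}}{\lambda_{01}},\qquad
\psi(s)\triangleq\frac12\ln(1+s).
\end{equation}
Write $C$ for the capacity and $\RCDF$ for the CDF rate, both in nats per channel use.

\begin{theorem}\label{thm:main}
Consider the full-duplex AWGN single-relay channel with independent noises and average power constraints.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:region}
x<1 \quad\text{and}\quad (1-x)^3(1-y)\geq xy,
\end{equation}
then $C=\RCDF=\psi(r)$, where
\begin{equation}\label{eq:r}
r\triangleq\lambda_{01}\Big[\sqrt{x(1-y)}+\sqrt{y(1-x)}\Big]^2 .
\end{equation}
\item[(b)] If $x+y\leq1$, then $\RCDF\leq C\leq(1+x^3)\RCDF$.
\item[(c)] If $x+y>1$, then $C>\RCDF$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:region} involves only ratios of SNRs. For example, if $\lambda_{01}=4\lambda$ and $\lambda_{02}=\lambda_{12}=\lambda$, then $C=\psi(3\lambda)$ for every $\lambda>0$. The cut-set bound for this channel is $\psi(3.2\lambda)$.

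The second result concerns $\mathcal{E}_b$, the minimum total energy that the source and the relay must spend per bit. Here $\lambda_{ij}$ is read as the SNR per unit of transmit power.

\begin{theorem}\label{thm:energy}
For the same channel, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda_{02}(\lambda_{01}+\lambda_{12})\leq\lambda_{01}^2$, then CDF is optimal, and
\begin{equation}\label{eq:ecdf}
\mathcal{E}_b=2\ln2\cdot\frac{\lambda_{01}+\lambda_{12}}{\lambda_{01}(\lambda_{02}+\lambda_{12})}.
\end{equation}
\item[(b)] If $\lambda_{01}(\lambda_{02}+\lambda_{12})\leq\lambda_{02}^2$, then direct transmission is optimal, and $\mathcal{E}_b=(2\ln2)/\lambda_{02}$.
\item[(c)] If $\lambda_{01}\lambda_{12}>\lambda_{02}^2$, then $\mathcal{E}_b<(2\ln2)/\lambda_{02}$.
\end{enumerate}
\end{theorem}

Ong et al.~\cite{ong} asked whether full decoding remains adequate with more relays. The third result gives full-duplex networks in which no scheme improves on it.

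\begin{theorem}\label{thm:multi}
Consider $M$ full-duplex relays and a destination $d$, with independent noises, average power constraints, and nonnegative channel gains. Fix the SNRs $\lambda_{0d},\dots,\lambda_{Md}>0$ and any relay-to-relay SNRs. Suppose that every relay hears the source at the same SNR $\lambda$. For all sufficiently large $\lambda$, CDF achieves the capacity. The capacity is then $\psi(r)$, with $r$ given by~\eqref{eq:r} for
\begin{equation}\label{eq:equiv}
\lambda_{01}=\lambda,\quad x=\frac{\lambda_{0d}}{\lambda},\quad
y=\frac1\lambda\Big(\sum_{j=1}^M\sqrt{\lambda_{jd}}\Big)^2 .
\end{equation}
\end{theorem}

An explicit sufficient condition on $\lambda$ is given in~\eqref{eq:multicond}.

The converses weigh two effects of the relay's noise. Suppose that the destination, given the message, learns about this noise at rate $\ell$. This takes $\ell$ from the rate available for the message. On the other hand, with one relay and $x<1$, the destination's information rate about the message exceeds the relay's by at most $x\ell/(1-x)$. Both effects are linear in $\ell$, and under~\eqref{eq:region} the best choice is $\ell=0$.

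The telescoping identity and the auxiliary variable in Lemma~\ref{lem:code}, and the subtraction of $\ell$, follow~\cite{gohari,egn}. The use of Talagrand's inequality in a converse follows~\cite{polyanskiy,bai}, and the introduction of a fictitious noise correlation goes back to Sato~\cite{sato}. Our single-relay bounds are closed-form relatives of the bound in~\cite{egn}. We do not claim that they are numerically smaller, and they may also be derivable from it. The new conclusion is that bounds of this kind meet achievable rates. The proofs below do not rely on~\cite{gohari,egn}.

\section{Background}

\subsection{Channel Model}

We describe the model for $M$ relays. The source is node $0$, the relays are nodes $1,\dots,M$, and the destination is node $d=M+1$. At time $t$, node $j\in\{1,\dots,M,d\}$ receives
\begin{equation}
Y_{jt}=S_{jt}+Z_{jt},\qquad
S_{jt}\triangleq\sum_{0\leq i\leq M,\ i\neq j}\sqrt{\lambda_{ij}}\,X_{it}.
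\end{equation}
The inputs $X_{it}$ are real, and the noises $Z_{jt}$ are independent standard Gaussian variables. All nodes know the gains. The source does not receive, and the destination does not transmit. When $M=1$, taking the gains to be positive loses no generality.

We write $A^t=(A_1,\dots,A_t)$ and $A_{t+1}^n=(A_{t+1},\dots,A_n)$. The relay noises at time $t$ are collected in $\boldsymbol{Z}_t=(Z_{1t},\dots,Z_{Mt})$.

\subsection{Rate Definition}

A code of length $n$ has a message $W$ that is uniform on a finite set $\mathcal{W}$ and independent of the noises. The source sends a function $X_0^n$ of $W$. Relay $j$ sends a function $X_{jt}$ of $Y_j^{t-1}$. The destination estimates $W$ from $Y_d^n$. The rate is $n^{-1}\ln|\mathcal{W}|$.

By induction on $t$, every $X_{it}$ and $S_{jt}$ is a function of $(W,\boldsymbol{Z}^{t-1})$. These variables are therefore independent of the noises at time $t$.

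\subsection{Power and Energy Constraints}

For random sequences of length $n$, define
\begin{equation}
\ip{A}{B}\triangleq\frac1n\sum_{t=1}^nE[A_tB_t],\qquad \|A\|^2\triangleq\ip{A}{A}.
\end{equation}
The average power constraints are $\|X_i\|\leq1$ for $0\leq i\leq M$. The capacity is the supremum of the rates at which codes meeting these constraints can have vanishing error probability. Our upper bounds then also hold under the stricter per-symbol constraints used in~\cite{ong}.

To define $\mathcal{E}_b$, take $M=1$ and drop the power constraints. The energy per bit of a code is
\begin{equation*}
n\big(\|X_0\|^2+\|X_1\|^2\big)/\log_2|\mathcal{W}|.
\end{equation*}
Then $\mathcal{E}_b$ is the infimum of its lower limit over all sequences of codes with $|\mathcal{W}|\to\infty$ and vanishing error probability.

\subsection{Achievable Rates}

Let $M=1$. CDF achieves~\cite{cover},~\cite[Ch.~16]{elgamalkim}
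\begin{multline}\label{eq:cdf}
\RCDF=\max_{0\leq\rho\leq1}\min\Big\{\psi\big(\lambda_{01}(1-\rho^2)\big),\\
\psi\big(\lambda_{01}(x+y+2\rho\sqrt{xy})\big)\Big\}.
\end{multline}
If $x+y>1$, the maximum is at $\rho=0$, and $\RCDF=\psi(\lambda_{01})$. If $x+y\leq1$, the two terms are equal at
\begin{equation}\label{eq:rho}
\rho_*\triangleq\sqrt{(1-x)(1-y)}-\sqrt{xy}\in[0,1).
\end{equation}
In this case $\RCDF=\psi(r)$, where $r$ in~\eqref{eq:r} satisfies
\begin{equation}\label{eq:cross}
\frac{r}{\lambda_{01}}=1-\rho_*^2=x+y+2\rho_*\sqrt{xy}.
\end{equation}

Compress-forward achieves~\cite{hostmadsen,emz}
\begin{equation}\label{eq:cf}
R_\text{CF}=\psi\Big(\lambda_{02}+\frac{\lambda_{01}\lambda_{12}}{1+\lambda_{01}+\lambda_{02}+\lambda_{12}}\Big).
\end{equation}

As the powers tend to zero, direct transmission attains energy per bit $(2\ln2)/\lambda_{02}$. When $\lambda_{01}>\lambda_{02}$, CDF attains the right-hand side of~\eqref{eq:ecdf}~\cite{emz}.

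\section{CDF vs. Capacity}

We use Talagrand's inequality~\cite{talagrand} in dimension one. Let $N$ have a continuous distribution function $F$, and let $\gamma$ be the standard Gaussian law, with distribution function $\Phi$. Then $G=\Phi^{-1}(F(N))$ has law $\gamma$, and
\begin{equation}\label{eq:talagrand}
E[(G-N)^2]\leq2D(P_N\|\gamma).
\end{equation}

The first lemma compares two noisy observations when one of the noises depends on the side information.

\begin{lemma}\label{lem:scalar}
Let $W$, $V$, $S$, and $T$ be functions of a random vector $U$. Suppose that $W$ takes finitely many values and that $S$ and $T$ are real with finite second moments. Let $N$ and $Z$ be standard Gaussian variables, with $Z$ independent of $U$. If $0\leq c<1$ and $E[N(T-cS)]=0$, then
\begin{multline}\label{eq:scalar}
I(W;T+Z|V)\leq I(W;S+N|V)\\
+\frac{E[(T-cS)^2]+2c^2I(N;U)}{2(1-c^2)}.
\end{multline}
Here $I(N;U)$ is assumed to be finite.
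\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:scalar}]
Since $N$ has law $\gamma$, we have $I(N;U)=E[D(P_{N|U}\|\gamma)]$. This is finite, so the conditional distribution function $F_U$ of $N$ is almost surely continuous. Put $G=\Phi^{-1}(F_U(N))$. Then $G$ is standard Gaussian and independent of $U$. Applying~\eqref{eq:talagrand} conditionally on $U$ gives
\begin{equation}\label{eq:close}
E[(G-N)^2]\leq2I(N;U).
\end{equation}

Let $Z'$ be standard Gaussian and independent of $(U,N)$. The variable $cG+\sqrt{1-c^2}\,Z'$ is standard Gaussian and independent of $U$. The left-hand side of~\eqref{eq:scalar} depends only on the law of $(U,Z)$, so we may take $Z$ to be this variable. Then
\begin{equation*}
T+Z=c(S+N)+Q,
\end{equation*}
where
\begin{equation*}
Q=B+\sqrt{1-c^2}\,Z',\qquad B=(T-cS)+c(G-N).
\end{equation*}
It follows that
\begin{align*}
I(W;T+Z|V)&\leq I(W;S+N,Q|V)\\
&\leq I(W;S+N|V)+I(U,N;Q).
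\end{align*}
The second step holds because $(W,V,S+N)$ is a function of $(U,N)$. The variable $B$ is also a function of $(U,N)$, so the Gaussian maximum-entropy bound gives
\begin{equation*}
I(U,N;Q)\leq\psi\Big(\frac{E[B^2]}{1-c^2}\Big)\leq\frac{E[B^2]}{2(1-c^2)}.
\end{equation*}
Finally, $T-cS$ is orthogonal to $G$ by independence, and to $N$ by assumption. Hence $E[B^2]=E[(T-cS)^2]+c^2E[(G-N)^2]$, and~\eqref{eq:close} completes the proof.
\end{IEEEproof}

For a given code, define
\begin{equation}
J_j\triangleq\frac1nI(W;Y_j^n),\qquad
\ell\triangleq\frac1nI(\boldsymbol{Z}^n;Y_d^n|W).
\end{equation}
By Fano's inequality, an upper bound on $J_d$ that holds for all codes meeting the power constraints is an upper bound on $C$.

\begin{lemma}\label{lem:code}
Consider any code of finite energy with $M$ relays. For every relay $j$, all real $\alpha$ and $\alpha'$, and all $c\in[0,1)$,
\begin{align}
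J_d&\leq\psi(\|S_d\|^2)-\ell,\label{eq:mac}\\
J_j&\leq\psi(\|S_j-\alpha X_j\|^2),\label{eq:relay}\\
J_d&\leq J_j+\frac{\|S_d-cS_j-\alpha'X_j\|^2+2c^2\ell}{2(1-c^2)}.\label{eq:compare}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
By the chain rule and the maximum-entropy bound,
\begin{align*}
n(J_d+\ell)&=I(W,\boldsymbol{Z}^n;Y_d^n)\\
&=h(Y_d^n)-h(Z_d^n)\leq n\psi(\|S_d\|^2).
\end{align*}
This proves~\eqref{eq:mac} and shows that $\ell$ is finite.

Since $X_{jt}$ is a function of $Y_j^{t-1}$, which is a function of $(W,\boldsymbol{Z}^{t-1})$,
\begin{align*}
I(W;Y_{jt}|Y_j^{t-1})&\leq h(Y_{jt}-\alpha X_{jt})-h(Z_{jt})\\
&\leq\psi\big(E[(S_{jt}-\alpha X_{jt})^2]\big).
\end{align*}
Summing over $t$ and using the concavity of $\psi$ proves~\eqref{eq:relay}.

For~\eqref{eq:compare}, put
\begin{equation*}
V_t=(Y_j^{t-1},Y_{d,t+1}^n),\qquad
U_t=(W,\boldsymbol{Z}^{t-1},Y_{d,t+1}^n).
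\end{equation*}
The quantity $I(W;Y_j^t,Y_{d,t+1}^n)$ equals $nJ_d$ at $t=0$ and $nJ_j$ at $t=n$. Summing its successive differences gives
\begin{equation}\label{eq:telescope}
n(J_d-J_j)=\sum_{t=1}^n\big[I(W;Y_{dt}|V_t)-I(W;Y_{jt}|V_t)\big].
\end{equation}
As $Z_{jt}$ is independent of $(W,\boldsymbol{Z}^{t-1})$, we also have
\begin{align}
\sum_{t=1}^nI(Z_{jt};U_t)
&=\sum_{t=1}^nI(Z_{jt};Y_{d,t+1}^n|W,\boldsymbol{Z}^{t-1})\nonumber\\
&\leq\sum_{t=1}^nI(\boldsymbol{Z}_t;Y_d^n|W,\boldsymbol{Z}^{t-1})=n\ell.\label{eq:budget}
\end{align}

Now apply Lemma~\ref{lem:scalar} with $U=U_t$, $V=V_t$, and
\begin{equation*}
S=S_{jt},\quad N=Z_{jt},\quad T=S_{dt}-\alpha'X_{jt},\quad Z=Z_{dt}.
\end{equation*}
We check its hypotheses. The variables $W$, $V_t$, $S$, and $T$ are functions of $U_t$. The pair $(S,T)$ is independent of $Z_{jt}$. The vector $U_t$ is a function of $(W,\boldsymbol{Z}^n,Z_{d,t+1}^n)$, so it is independent of $Z_{dt}$. Lastly, $I(Z_{jt};U_t)$ is finite by~\eqref{eq:budget}.

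Since $V_t$ determines $X_{jt}$, we have $I(W;T+Z|V_t)=I(W;Y_{dt}|V_t)$. Lemma~\ref{lem:scalar} therefore bounds the $t$-th term of~\eqref{eq:telescope}. Summing these bounds and using~\eqref{eq:budget} proves~\eqref{eq:compare}.
\end{IEEEproof}

\subsection{An Upper Bound on the Capacity}

Let $M=1$ and $x<1$. With $c=\sqrt{x}$ and $\alpha'=\sqrt{\lambda_{12}}$, the norm in~\eqref{eq:compare} vanishes, and
\begin{equation}\label{eq:key}
J_2\leq J_1+\frac{x}{1-x}\,\ell .
\end{equation}
We now eliminate $\ell$ between~\eqref{eq:mac} and~\eqref{eq:key}.

\begin{lemma}\label{lem:ub}
If $x<1$ and $0<\theta\leq(1-x)/x$, then $C\leq\psi(r_\theta)$, where
\begin{equation}
r_\theta\triangleq\lambda_{01}\frac{(\theta+x)(\theta+y)}{\theta(\theta+1)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ub}]
Take a code meeting the power constraints. Put $\rho=\ip{X_0}{X_1}$ and $\beta=\sqrt{xy}/\theta$. Combining~\eqref{eq:key} with~\eqref{eq:relay} for $\alpha=\beta\sqrt{\lambda_{01}}$ gives
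\begin{equation*}
J_2\leq\psi\big(\lambda_{01}(1+\beta^2-2\beta\rho)\big)+\frac{x}{1-x}\,\ell .
\end{equation*}
From~\eqref{eq:mac},
\begin{equation*}
J_2\leq\psi\big(\lambda_{01}(x+y+2\theta\beta\rho)\big)-\ell .
\end{equation*}
Average these inequalities with weights $\theta/(1+\theta)$ and $1/(1+\theta)$. The coefficient of $\ell$ is nonpositive, by the restriction on $\theta$. When we apply the concavity of $\psi$, the terms in $\rho$ cancel, leaving
\begin{equation}\label{eq:rtheta}
J_2\leq\psi\Big(\lambda_{01}\frac{\theta(1+\beta^2)+x+y}{1+\theta}\Big)=\psi(r_\theta).
\end{equation}
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}(a) and (b). Condition~\eqref{eq:region} implies $y<1$ and $(1-x)(1-y)>xy$, that is, $x+y<1$. In both parts we therefore have $x+y\leq1$ and $\RCDF=\psi(r)$. With $\beta=\sqrt{xy}/\theta$ as above,~\eqref{eq:cross} gives
\begin{equation*}
(1+\theta)\frac{r}{\lambda_{01}}=\theta(1-\rho_*^2)+x+y+2\theta\beta\rho_* .
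\end{equation*}
Comparing this with the expression for $r_\theta$ in~\eqref{eq:rtheta}, we get
\begin{equation}\label{eq:square}
r_\theta=r+\lambda_{01}\frac{\theta}{1+\theta}(\beta-\rho_*)^2 .
\end{equation}
As $\theta$ ranges over $(0,(1-x)/x]$, the number $\beta$ ranges over $[\beta_0,\infty)$, where
\begin{equation*}
\beta_0\triangleq\frac{x\sqrt{xy}}{1-x}.
\end{equation*}
By~\eqref{eq:rho}, the inequality $\rho_*\geq\beta_0$ is equivalent to
\begin{equation*}
\sqrt{(1-x)(1-y)}\geq\frac{\sqrt{xy}}{1-x},
\end{equation*}
which is~\eqref{eq:region}. When it holds, we choose $\beta=\rho_*$ in~\eqref{eq:square} and obtain $C\leq\psi(r)$. This proves part~(a).

Otherwise $0\leq\rho_*<\beta_0$. Choosing $\theta=(1-x)/x$ gives
\begin{equation*}
r_\theta\leq r+\lambda_{01}(1-x)\beta_0^2=r+x^3\frac{\lambda_{01}y}{1-x}.
\end{equation*}
Since $(x+y)(1-x)-y=x(1-x-y)\geq0$, we have $\lambda_{01}y/(1-x)\leq\lambda_{01}(x+y)\leq r$. Hence
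\begin{equation*}
C\leq\psi\big((1+x^3)r\big)\leq(1+x^3)\psi(r).
\end{equation*}
This proves part~(b). \hfill$\blacksquare$

\subsection{A Note on the Case $x+y>1$}

Theorem~\ref{thm:main}(c) follows from the known schemes by time sharing. Here $\RCDF=\psi(\lambda_{01})$. If $x\geq1$, then~\eqref{eq:cf} gives $R_\text{CF}>\psi(\lambda_{02})\geq\RCDF$.

If $x<1$, then CDF already achieves $\psi(\lambda_{01})$ with relay power $p=(1-x)/y<1$. As the relay power grows,~\eqref{eq:cf} tends to $\psi(\lambda_{01}+\lambda_{02})$. So compress-forward exceeds $\psi(\lambda_{01})$ at some finite relay power $p'$. Use it for a fraction $\eta>0$ of the time, with $(1-\eta)p+\eta p'\leq1$, and use CDF for the rest. This meets the power constraints and exceeds $\RCDF$. \hfill$\blacksquare$

\section{The Minimum Energy per Bit}

In this section $M=1$, and we prove Theorem~\ref{thm:energy}. Write $P=\|X_0\|^2+\|X_1\|^2$. If every code satisfies $2J_2\leq\kappa P$, then Fano's inequality gives $\mathcal{E}_b\geq(2\ln2)/\kappa$. The matching schemes for parts (a) and (b) were recalled in Section~II-D.

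\subsection{When Full Decoding Is Optimal}

The hypothesis of part~(a) reads $x(1+y)\leq1$. Thus $x<1$ and $xy/(1-x)\leq1$.

Choose $\beta$ so that $X_0-\beta X_1$ is orthogonal to $X_1$. Put
\begin{equation*}
P'=\|X_0-\beta X_1\|^2,\qquad P''=(1+\beta^2)\|X_1\|^2 .
\end{equation*}
Then $P=P'+P''$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|S_2\|^2&=\lambda_{02}P'+\big(\beta\sqrt{\lambda_{02}}+\sqrt{\lambda_{12}}\big)^2\|X_1\|^2\\
&\leq\lambda_{02}P'+(\lambda_{02}+\lambda_{12})P''.
\end{align*}
Since $2\psi(s)\leq s$, inequalities~\eqref{eq:mac},~\eqref{eq:relay}, and~\eqref{eq:key} give
\begin{align*}
2J_2&\leq\lambda_{01}P'+\frac{2x}{1-x}\,\ell,\\
2J_2&\leq\lambda_{02}P'+(\lambda_{02}+\lambda_{12})P''-2\ell .
\end{align*}
Multiply the first by $y$ and add the second. The coefficient of $\ell$ is nonpositive, so
\begin{equation*}
2(1+y)J_2\leq(\lambda_{02}+\lambda_{12})P .
\end{equation*}
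This is the lower bound needed for~\eqref{eq:ecdf}. \hfill$\blacksquare$

\subsection{When the Relay Is Useless}

The hypothesis of part~(b) gives $\lambda_{01}<\lambda_{02}$ and
\begin{equation}\label{eq:useless}
\frac{\lambda_{01}\lambda_{12}}{\lambda_{02}-\lambda_{01}}\leq\lambda_{02}.
\end{equation}
In~\eqref{eq:compare}, take $c=\sqrt{\lambda_{01}/\lambda_{02}}$ and $\alpha'=\sqrt{\lambda_{12}}$. Then
\begin{equation*}
S_2-cS_1-\alpha'X_1=(1-c^2)\sqrt{\lambda_{02}}\,X_0 .
\end{equation*}
Also $2J_1\leq\lambda_{01}\|X_0\|^2$, by~\eqref{eq:relay}. Hence
\begin{equation*}
2J_2\leq\lambda_{02}\|X_0\|^2+\frac{2\lambda_{01}}{\lambda_{02}-\lambda_{01}}\,\ell .
\end{equation*}
Since $W$ determines $X_0^n$,
\begin{align*}
n\ell&=h(Y_2^n|W)-h(Z_2^n)\\
&\leq h\big(\sqrt{\lambda_{12}}X_1^n+Z_2^n\big)-h(Z_2^n)\leq\frac n2\lambda_{12}\|X_1\|^2 .
\end{align*}
With~\eqref{eq:useless}, these inequalities give $2J_2\leq\lambda_{02}P$. \hfill$\blacksquare$

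\subsection{A Note on the Threshold}

Part~(c) shows that the condition in part~(b) is nearly necessary when $\lambda_{12}\gg\lambda_{02}$. We prove it with a simple instance of linear relaying~\cite{emz,kosut}.

Use blocks of $m$ symbols. In each block the source sends $X_{0t}=A/\sqrt m$ for $1\leq t\leq m$, where $A$ is Gaussian with mean zero and variance $p$. The relay sends
\begin{equation*}
X_{1t}=\frac{gp}{m}\sum_{s<t}Y_{1s},\qquad g=\sqrt{\lambda_{01}\lambda_{12}/\lambda_{02}}.
\end{equation*}
Put $\tau=(m-1)/(2m)$, fix $m$, and let $p\to0$. The energy per block is
\begin{equation*}
\mathcal{E}=p+g^2\tau p^2+O(p^3).
\end{equation*}
The statistic $m^{-1/2}\sum_tY_{2t}$ equals $\sqrt{\lambda_{02}}(1+g^2\tau p)A$ plus independent Gaussian noise of variance $1+O(p^2)$. Coding across blocks therefore conveys $I_0$ nats per block, where
\begin{equation*}
2I_0=\lambda_{02}p+2\lambda_{02}g^2\tau p^2-\tfrac12\lambda_{02}^2p^2+O(p^3).
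\end{equation*}
Thus
\begin{equation*}
2I_0-\lambda_{02}\mathcal{E}=\big(\tau\lambda_{01}\lambda_{12}-\tfrac12\lambda_{02}^2\big)p^2+O(p^3).
\end{equation*}
If $\lambda_{01}\lambda_{12}>\lambda_{02}^2$, this is positive for large $m$ and then small $p$. The energy per bit is then below $(2\ln2)/\lambda_{02}$. \hfill$\blacksquare$

\begin{remark}
Parts (a) and (b) also hold for a half-duplex relay, provided that the source may use different powers in the two phases. A half-duplex code is a special full-duplex code, so the converses apply. For achievability in (a), CDF sends the new codeword while the relay listens and the coherent codeword while it transmits. As the powers tend to zero, this separation costs no energy per bit.
\end{remark}

\section{More Than One Relay}

We now prove Theorem~\ref{thm:multi}. The indices $j$, $k$, and $l$ range over the relays. Put
\begin{equation*}
H=\sum_k\sqrt{\lambda_{kd}},\quad
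\Gamma=\max_j\sum_{k\neq j}\sqrt{\lambda_{kj}},\quad
\mu=\min_k\lambda_{kd}.
\end{equation*}
Take $x$ and $y$ from~\eqref{eq:equiv}, and suppose that $x+y<1$. Define $\rho_*$ by~\eqref{eq:rho}, and let $\theta=\sqrt{xy}/\rho_*$. We show that $C=\psi(r)$ whenever
\begin{equation}\label{eq:multicond}
\theta x\leq1-x\quad\text{and}\quad\theta K\leq\mu,
\end{equation}
where
\begin{equation*}
K\triangleq2\Gamma(\sqrt\lambda+\Gamma)+\frac{2(1+r)(H+\Gamma)^2}{1-x}.
\end{equation*}
This suffices for the theorem. Indeed, as $\lambda\to\infty$, we have $\rho_*\to1$ and $r\to(\sqrt{\lambda_{0d}}+H)^2$. Hence $\theta=O(1/\lambda)$ and $K=O(\sqrt\lambda)$.

For achievability, let all relays run the single-relay CDF scheme with the same codebook. As long as no decoding error has occurred, they send the same signal, so each can subtract the signals of the others. The destination sees one relay of SNR $H^2$. By~\eqref{eq:cdf} and a union bound over the relays, $\psi(r)$ is achievable.

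For the converse, take any code meeting the power constraints. Let relay $j$ maximize $\ip{X_0}{X_j}$, and call the maximum $\rho$. Put
\begin{equation*}
\sigma=\max_{k,l}\big(1-\ip{X_k}{X_l}\big)\geq0,
\end{equation*}
where $k=l$ is allowed. Then, for every $k$,
\begin{equation*}
\|X_k-X_j\|^2\leq2\sigma,\qquad\ip{X_j}{X_j-X_k}\leq\sigma .
\end{equation*}
Let $\Delta=\sum_{k\neq j}\sqrt{\lambda_{kj}}(X_k-X_j)$. These inequalities and the choice of $j$ give
\begin{equation*}
\|\Delta\|^2\leq2\Gamma^2\sigma,\qquad\ip{X_0-\rho_*X_j}{\Delta}\leq\Gamma\sigma .
\end{equation*}

We bound the three norms in Lemma~\ref{lem:code}. First, choose $\alpha$ so that $S_j-\alpha X_j=\sqrt\lambda(X_0-\rho_*X_j)+\Delta$. By~\eqref{eq:cross},
\begin{equation*}
\|S_j-\alpha X_j\|^2\leq r-2\lambda\rho_*(\rho-\rho_*)+2\Gamma(\sqrt\lambda+\Gamma)\sigma .
\end{equation*}
Second, take $c=\sqrt x$, and choose $\alpha'$ so that
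\begin{equation*}
S_d-cS_j-\alpha'X_j=\sum_k\sqrt{\lambda_{kd}}(X_k-X_j)-\sqrt x\,\Delta .
\end{equation*}
The squared norm of this sequence is at most $2(H+\Gamma)^2\sigma$. Third, every $\ip{X_k}{X_l}$ is at most $1$, and one of them equals $1-\sigma$. Hence
\begin{align*}
\|S_d\|^2&\leq\lambda_{0d}+2\sqrt{\lambda_{0d}}H\rho+H^2-\mu\sigma\\
&=r+2\theta\lambda\rho_*(\rho-\rho_*)-\mu\sigma .
\end{align*}

Insert these bounds in Lemma~\ref{lem:code}, and use the tangent bound $\psi(s)\leq\psi(r)+(s-r)/[2(1+r)]$. With
\begin{equation*}
\xi=2(1+r)[J_d-\psi(r)],\qquad\tilde\ell=2(1+r)\ell,
\end{equation*}
we obtain
\begin{align*}
\xi&\leq-2\lambda\rho_*(\rho-\rho_*)+K\sigma+\frac{x}{1-x}\,\tilde\ell,\\
\xi&\leq2\theta\lambda\rho_*(\rho-\rho_*)-\mu\sigma-\tilde\ell .
\end{align*}
Multiply the first inequality by $\theta$ and add the second. By~\eqref{eq:multicond}, the result gives $\xi\leq0$. Hence $C\leq\psi(r)$. \hfill$\blacksquare$

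\section{Case Study: The Path Loss Model}

Consider one relay, with equal transmit powers and equal noise levels. In free space, $\lambda_{ij}=\lambda_{02}d_{ij}^{-2}$, where $d_{ij}$ is the distance from node $i$ to node $j$ and $d_{02}=1$. Then $x=d_{01}^2$ and $y=(d_{01}/d_{12})^2$.

\subsection{Varying the Relay's Position}

Condition~\eqref{eq:region} is preserved when $x$ or $y$ decreases. For $d_{01}=0.456$ and $d_{12}=0.544$, we have
\begin{equation*}
(1-x)^3(1-y)>0.147>xy .
\end{equation*}
Since $d_{12}\geq1-d_{01}$, CDF achieves the capacity for every relay position with $0<d_{01}\leq0.456$. The same holds for larger path loss exponents, which reduce both $x$ and $y$ at these positions.

On the segment from the source to the destination, this range is almost the largest possible. For $d_{01}\geq0.469$ we have $x+y>1$, so CDF is suboptimal. At the positions beyond $0.456$ where $x+y\leq1$, Theorem~\ref{thm:main}(b) shows that the capacity exceeds the CDF rate by less than $1.1\%$.

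The condition $x(1+y)\leq1$ of Theorem~\ref{thm:energy}(a) holds whenever $0<d_{01}\leq0.58$. In particular, with the relay at the midpoint, the minimum energy per bit is exactly $2/5$ of that of direct transmission.

\subsection{Asymptotic Cases}

\subsubsection{Relay Near the Source}
It is known that CDF approaches the capacity as $d_{01}\to0$~\cite{kramer}. Theorem~\ref{thm:main} replaces this limit with equality at positive distances.

\subsubsection{Relay Near the Destination}
As $d_{12}\to0$, the rate~\eqref{eq:cf} tends to $\psi(2\lambda_{02})$, while $\RCDF$ tends to $\psi(\lambda_{02})$. PDF does no better in this limit~\cite{emz}. Agreement between CDF and PDF therefore does not by itself imply that either is near the capacity.

\subsubsection{High and Low SNR}
Scaling both powers leaves $x$ and $y$ unchanged. A relay position satisfying~\eqref{eq:region} thus makes CDF optimal at all SNRs at once. For instance, $d_{01}=1/2$ and $d_{12}=1$ give the example after Theorem~\ref{thm:main}. There the cut-set bound exceeds the capacity by an amount tending to $\frac12\ln(16/15)$ at high SNR, and by a factor tending to $16/15$ at low SNR.

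\section{Remarks}

Under~\eqref{eq:region}, no use of partial decoding, compression, or analog forwarding can raise the rate of the full-duplex AWGN single-relay channel above that of CDF. The capacity is then given by the formula of Cover and El Gamal for the physically degraded channel, although the noises are independent.

We have not determined the capacity for all gains. When~\eqref{eq:region} fails and $x+y\leq1$, we bound the loss of CDF but do not locate the exact boundary of its optimality. When $x+y>1$, CDF is suboptimal and the capacity remains open. The minimum energy per bit also remains open outside the two sets in Theorem~\ref{thm:energy}(a) and~(b).

Theorem~\ref{thm:multi} requires equal source-relay SNRs. With unequal SNRs, a stronger relay can decode earlier and help the others, so the relays need not send the same signal. Lemma~\ref{lem:code} still holds, but it compares the destination with only one relay at a time. A version that follows several relays in their decoding order would be the natural next step.

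\end{document}
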